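\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bd}{\mathbf d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Statistical and Computational Price of Subgroups in Generalized Heterogeneous Functional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous functional regression gives each subject its own coefficient function, and subgroup methods tie these functions together in order to predict better. We ask how much the subgroup assumption gains, and whether a fast algorithm can collect the gain. Each of $n$ subjects has one exponential family outcome. The coefficient functions lie in a Sobolev ball of smoothness $m>1/4$ and form at most $K$ subgroups. The target is the conditional mean of a bounded function of the outcome, such as a disease risk. We take the worst case over bounded covariate curves whose eigenvalue tails are at most $k^{-2q}$.

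If $q<1/2$, the minimax rate is the homogeneous rate $n^{-(2m+2q+1)/(2m+2q+2)}$ for every $K\le n$. If $q\ge1/2$, this rate is multiplied by $\min\{K,n^{1/(2m+3)}\}^{(2q-1)/(2m+2q+2)}$, up to a factor $n^{o(1)}$. A convex program that forms no subgroups attains the minimax rate in polynomial time when $q<1/4$. For logistic outcomes we prove a matching computational bound, conditional on a hardness hypothesis for non-Gaussian component analysis that we verify for low-degree tests. Under this hypothesis, if $K\to\infty$, however slowly, the best polynomial-time exponent is the same as with no subgroup structure. Two subgroups already separate the statistical and computational exponents when $q>3/8$.
\end{abstract}

\section{Introduction}

The effect of a daily activity curve on disease may differ from person to person. \citet{SZX} describe this by a generalized heterogeneous functional model, which has one coefficient function per subject. They merge these functions into subgroups with a pairwise fusion penalty \citep{MH}, and add a pre-clustering step to handle a biobank sample. Their approach, like functional mixture regression \citep{YFL}, rests on two expectations. One is that a small number of subgroups makes heterogeneous effects easier to learn. The other is that a scalable algorithm can exploit this.

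Existing rates do not tell us whether either expectation is right. Suppose that the coefficient function has smoothness $m$, and that the covariance eigenvalues beyond the $k$th sum to $O(k^{-2q})$. For the homogeneous linear model, \citet{CKS} obtained the prediction rate
\begin{equation}\label{eq:gamma}
n^{-\gamma(q)},\qquad \gamma(q)=\frac{2m+2q+1}{2m+2q+2};
\end{equation}
see also \citet{CY}. For arbitrary bounded heterogeneity in a fixed dimension $p$, \citet{JG} proved the rate $(\log n)^{p+1}/n$ for Gaussian outcomes, and \citet{LZB} proved it for logistic outcomes. These bounds are vacuous when $p$ grows as a power of $n$, as it must for curves. General bounds for convex hulls of ridge functions are free of dimension, but give only $n^{-1/2}$ \citep{BM}.

In this paper, we determine the minimax prediction exponent for every $q$ and every number $K$ of subgroups, over bounded covariate curves and a Sobolev ball with $m>1/4$. We assume no separation between subgroups and no minimum subgroup size.

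There are four main findings. First, the statistical value of subgroups has a phase transition at $q=1/2$, the eigenvalue decay of Brownian motion. Below it, $n$ unrelated coefficient functions cost only a constant factor more than one. Above it, the cost is an explicit power of $K$, which saturates at the exponent $\gamma(1/2)$. Second, a convex program with $O(n^{1/m})$ variables comes arbitrarily close to the exponent $\gamma(\min\{q,1/4\})$ for all $K$, and attains the exact minimax rate when $q<1/4$. Third, for logistic outcomes and under Hypothesis (H) of Section \ref{sec:poly}, no polynomial-time method has a better exponent once $K\to\infty$. In that setting, the statistical gain from subgroups cannot be collected efficiently. Fourth, the same rates govern individualized future-day prediction when each subject has binary outcomes on a fixed number of days.

For example, take logistic outcomes with $m=q=2$. The minimax exponent is $9/10$ with $\log n$ subgroups and $6/7$ with no subgroup structure. Under (H), the polynomial-time exponent is $11/13$ in both cases.

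Section \ref{sec:model} sets out the model, and Section \ref{sec:method} defines two estimators. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the Supplementary Materials at the end.

\section{Model and Prediction Target}\label{sec:model}

Let $p_\eta(y)=\exp\{y\eta-b(\eta)\}$ be densities with respect to a probability measure $\nu$ on $\R$, with $b$ finite on $\R$. This covers Bernoulli, binomial and Poisson outcomes, and Gaussian outcomes with known variance. We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, where $X_i\in L^2[0,T]$ and
\[
Y_i\mid X_i\sim p_{\eta_i},\qquad \eta_i=\alpha_i+\int_0^TX_i(t)\beta_i(t)\,dt=\alpha_i+\ip{X_i}{\beta_i}.
\]
The parameters $\theta_i=(\alpha_i,\beta_i)$ are nonrandom. \citet{SZX} use a common intercept, and so do all our lower bounds. For a fixed orthonormal basis $(\phi_j)_{j\ge1}$, the parameter space is
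\[
\Theta=\Big\{(\alpha,\beta):\ \alpha^2+\sum_{j\ge1}j^{2m}\ip{\beta}{\phi_j}^2\le R^2\Big\}.
\]
A penalty on the second derivative corresponds to $m=2$.

Fix a measurable $\psi:\R\to[0,1]$ that is not $\nu$-almost everywhere constant, and let $g(\eta)=\int\psi p_\eta\,d\nu$. For a distribution $G$ on $\Theta$, put
\[
f_G(x)=\int g(\alpha+\ip{x}{\beta})\,dG(\alpha,\beta).
\]
The target is $f=f_{G_n}$, where $G_n$ is the empirical distribution of $\theta_1,\dots,\theta_n$. It is the best predictor of $\psi(Y)$ from the curve, for a subject drawn from this population. For logistic outcomes we take $\psi(y)=y$ on $\{0,1\}$, so that $f$ is the disease risk. For other outcomes, $\psi(y)=1\{y\le y_0\}$ gives the conditional distribution function.

\section{Methodology}\label{sec:method}

Both estimators split the subjects at random into two halves, and minimize the average of $\{\psi(Y_i)-\tilde f(X_i)\}^2$ over a class of functions $\tilde f$, to accuracy $1/n$. Neither needs $K$ or $q$.

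\subsection{Mixture Least Squares (MLS)}

For $k=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, fit the class $\{f_G:G\text{ has at most $k$ atoms in }\Theta\}$ to the first half. Return the fit with the smallest squared error on the second half. This estimator is the statistical benchmark, and we make no claim about its running time.

\subsection{Tensor Relaxation Method (TRM)}\label{sec:trm}

The second estimator replaces subgroups by moment tensors of $G$. Define the sequences
\[
u(x)=\big(1,(j^{-m}\ip{x}{\phi_j})_{j\ge1}\big),\qquad v(\theta)=\big(\alpha,(j^{m}\ip{\beta}{\phi_j})_{j\ge1}\big).
\]
Then $\alpha+\ip x\beta=\ip{u(x)}{v(\theta)}$ and $|v(\theta)|\le R$, where $|\cdot|$ is the Euclidean norm.

Let $L_1\subset L_2\subset\cdots$ be subspaces of $L^2[0,T]$ with $\dim L_k\le k$. Let $W_k$ be spanned by $u(L_k)$ and the first $k+1$ coordinate vectors, so that $\dim W_k\le3k$. Fix a power of two $d_0\ge2$ that does not grow with $n$, and let $\mathcal D=\{d_0,2d_0,4d_0,\dots\}$. Put $E_{d_0}=W_{d_0}$, and $E_d=W_d\ominus W_{d/2}$ for the other $d\in\mathcal D$. With $\Pi_d$ the projection onto $E_d$, set
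\[
z_{d_0}(x)=Rd_0^{-m}\Pi_{d_0}u(x),\qquad z_d(x)=R\,\Pi_du(x)\quad(d>d_0).
\]
Let $\mathcal V$ be an $Rd_0^{-m}$-net inside the ball of radius $R$ in $E_{d_0}$, with at most $(3d_0^m)^{3d_0}$ points. For $\bar v\in\mathcal V$, $\ell\ge0$ and $\bd=(d_1,\dots,d_\ell)\in\mathcal D^\ell$, define the feature
\begin{equation}\label{eq:feature}
\Phi_{\bar v,\bd}(x)=\frac{g^{(\ell)}(\ip{u(x)}{\bar v})}{\ell!}\,z_{d_1}(x)\otimes\cdots\otimes z_{d_\ell}(x).
\end{equation}
For a tuple $\bd$ we always write
\[
D=d_1\cdots d_\ell,\qquad d=\max_kd_k,\qquad r=D/d,
\]
with $D=d=r=1$ when $\ell=0$.

Divide the $\ell$ factors into two groups, adding each in turn to the group whose product of $d_k$'s is smaller. The two products always differ by a factor of at most $d$, so both are at most $\sqrt{Dd}$. This turns a tensor in $E_{d_1}\otimes\cdots\otimes E_{d_\ell}$ into a matrix, as in \citet{Mu}. Let $\mathcal K^{1/2}_\bd$ be the set of tensors whose matrix has nuclear norm at most one.

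The TRM first projects every curve onto $\phi_1,\dots,\phi_{D_n}$, where $D_n=\lceil n^{1/(2m)}\rceil$. It takes $L_k$ to be spanned by the leading $\min(k,D_n)$ uncentered principal components of the first half. On the second half, it fits the class
\begin{equation}\label{eq:trm}
\Big\{\sum_{\bar v\in\mathcal V}\ \sum_{\bd:\,D\le D_n}\ip{\Phi_{\bar v,\bd}(\cdot)}{M_{\bar v,\bd}}:\ M_{\bar v,\bd}\in\mathcal K^{1/2}_\bd\Big\}.
\end{equation}
This is least squares over a product of nuclear norm balls.

\section{Theory}\label{sec:theory}

\subsection{Minimax Rate for Any Number of Subgroups}

We write $\|\cdot\|_2$ for the norm of $L^2[0,T]$, and $\|h\|_P^2=\int h^2\,dP$. Positive constants $c,C$ may change from line to line. They may depend on fixed quantities such as $m,q,R,\nu,\psi,\epsilon$, but not on $n$, $P$ or the $\theta_i$. They depend on $K$ only where $K$ is declared fixed. We use four conditions.

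\medskip
(C1) The curves $X_i$ are i.i.d.\ with an unknown law $P$, and $\|X_i\|_2\le1$ almost surely.

(C2) Every $\theta_i$ lies in $\Theta$, where $m>1/4$ and $R>0$ are known.

(C3) For some $q\ge0$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\E(X\otimes X)$ satisfy $\sum_{j>k}\lambda_j\le k^{-2q}$ for all $k\ge1$.

(C4) The parameters $\theta_1,\dots,\theta_n$ take at most $K$ distinct values.
\medskip

Conditions (C1) and (C2) are the boundedness and smoothness conditions of \citet{SZX}, in Sobolev form. Condition (C3) is the eigenvalue condition of \citet{CKS}. It follows from (C1) when $q=0$, and it does not relate the eigenfunctions to the basis $(\phi_j)$. Other constants in (C1) and (C3) can be absorbed into $R$ by rescaling $X$. Condition (C4) is empty when $K=n$.

The maximal risk of $\hat f$ is the supremum of $\E\|\hat f-f\|_P^2$ under (C1)--(C4). Let $\mathcal R_n(q,K)$ be its infimum over all estimators, and put
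\[
K_*=\min\{K,n^{1/(2m+3)}\},\qquad \tau_n=n^{-\gamma(q)}K_*^{(2q-1)/(2m+2q+2)}.
\]

\begin{theorem}\label{thm:minimax}
Under Conditions (C1)--(C4), the following hold for all large $n$, uniformly in $1\le K\le n$.

(i) If $0\le q<1/2$, then $cn^{-\gamma(q)}\le\mathcal R_n(q,K)\le Cn^{-\gamma(q)}$.

(ii) If $q\ge1/2$, then for every fixed $\epsilon>0$,
\[
cK_*^{-\epsilon}\,\tau_n\le\mathcal R_n(q,K)\le C(K_*^{\epsilon}+\log n)\,\tau_n .
\]
In particular, $\mathcal R_n(q,n)=n^{-\gamma(1/2)+o(1)}$.

The MLS estimator attains both upper bounds.
\end{theorem}

With a bounded number of subgroups, faster eigenvalue decay always improves the rate. With unrestricted heterogeneity, the improvement stops at $q=1/2$. The next result shows that common regularity conditions on the design do not remove this barrier.

\begin{proposition}\label{prop:regular}
Fix $q>1/2$ and $k\ge2$, and let $K=n$. For suitable constants $c,C$, the minimax risk under (C1)--(C3) remains $n^{-\gamma(1/2)+o(1)}$ if $P$ must also satisfy $cj^{-2q-1}\le\lambda_j\le Cj^{-2q-1}$ for all $j$, and $\E|\ip Xh|^k\le C(\E\ip Xh^2)^{k/2}$ for all $h\in L^2[0,T]$.
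\end{proposition}

\subsection{Theory for Polynomial-time Estimation}\label{sec:poly}

We count operations on real numbers, and curves are given by their basis coefficients. Singular value decompositions and evaluations of $g$ and its derivatives are taken to cost polynomial time. An estimator, possibly randomized, is polynomial-time if fitting $\hat f$ and evaluating it both take $n^{O(1)}$ operations.

\begin{theorem}\label{thm:trm}
Fix $0\le\bar q<1/4$, and let $d_0$ be a large enough constant, depending on $m,R,\nu,\psi,\bar q$. The TRM has $O(n^{1/m})$ variables and is polynomial-time. Under Conditions (C1)--(C3), with no restriction on the number of subgroups,
\[
\E\|\hat f-f\|_P^2\le Cn^{-\gamma(\min\{q,\bar q\})}.
\]
\end{theorem}

For the converse we use non-Gaussian component analysis. Let $h_k$ be the orthonormal Hermite polynomials. Fix $\ell\ge3$, $0<\epsilon<1$ and $C_0,C_1>0$. For each large dimension $d$, let $Z$ take $\ell$ values in $[-C_0,C_0]$, with
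\begin{equation}\label{eq:moments}
\E h_k(Z)=0\quad(1\le k<\ell),\qquad |\E h_k(Z)|\le C_0d^{-\ell/4}\quad(\ell\le k<2\ell).
\end{equation}
We observe $n_0=\lfloor d^{\ell-\epsilon}\rfloor$ vectors $U_i\in\R^d$. Under $H_0$ they are i.i.d.\ standard Gaussian. Under $H_1$, a unit vector $v$ is drawn uniformly, and given $v$ they are i.i.d.\ with
\[
\ip{U_i}{v}=\sqrt{1-\omega^2}\,Z_i+\omega N_i,\qquad \omega=d^{-C_1}.
\]
Here $Z_i$ is a copy of $Z$, the variable $N_i$ and the projection of $U_i$ onto $v^\perp$ are standard Gaussian, and the three are independent.

\medskip
(H) For every such testing problem, no randomized polynomial-time test has both error probabilities tending to zero as $d\to\infty$.
\medskip

This is the ``parallel pancakes'' problem of \citet{DKS}, with the higher moments matched approximately. Hypothesis (H) is unproved. Its noise $\omega$ is only polynomially small, which is outside the range of the known lattice algorithms \citep{ZSWB}. It has the usual low-degree evidence \citep{KWB}.

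\begin{proposition}\label{prop:lowdeg}
In every such testing problem, $|\E_{H_1}Q-\E_{H_0}Q|\le o(1)(\operatorname{Var}_{H_0}Q)^{1/2}$, uniformly over polynomials $Q$ in the observations of degree at most $d^{\epsilon/(2\ell)}$.
\end{proposition}

\begin{theorem}\label{thm:hard}
Assume (H), and consider logistic outcomes under Conditions (C1)--(C4).

(i) Fix $K\ge2$, and put $q_K=\frac14+\frac{q}{2K-1}$. For any $\epsilon_0>0$, no polynomial-time estimator has maximal risk $O(n^{-\gamma(q_K)-\epsilon_0})$.

(ii) If $K=K_n\to\infty$, the supremum of the exponents attained by polynomial-time estimators is $\gamma(\min\{q,1/4\})$.
\end{theorem}

For fixed $K$ the minimax exponent is $\gamma(q)$, so part (i) gives a gap whenever $q_K<q$. With two subgroups this means $q>3/8$. The estimator need not return a mixture or identify any subgroup. Part (ii) says that, for polynomial-time prediction in the worst case, a slowly growing number of subgroups is as hard as $n$ of them.

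\subsection{Individualized Future-day Prediction}

Suppose that subject $i$ has curves and binary outcomes on $J$ days, with $J\ge2$ fixed. Given the curves, the outcomes are independent and logistic with the same $\theta_i$. The vectors of curves are i.i.d.\ across subjects, with any dependence across days. Let $P$ be the average of their $J$ marginal laws. For a new subject with parameter drawn from $G_n$, let $\mu^*$ be the probability that $Y_J=1$, given all the curves and the first $J-1$ outcomes. This is the best individualized prediction for an oracle that knows $G_n$.

\begin{corollary}\label{cor:future}
In this setting, under Conditions (C1)--(C4), Theorems \ref{thm:minimax} and \ref{thm:trm} hold for the regret $\E(\hat\mu-\mu^*)^2$, with the estimators modified as in Section \ref{sec:future}. Under (H), so does Theorem \ref{thm:hard}.
\end{corollary}

\section{Discussion}\label{sec:disc}

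A bound on the number of subgroups improves the minimax exponent only when $q>1/2$. For logistic outcomes, under (H), a diverging bound never improves the polynomial-time exponent. A uniform guarantee that fusion or pre-clustering does better therefore needs assumptions beyond (C1)--(C4), or a fixed $K$.

Our lower bounds are worst-case over designs, and particular designs can be easier. For example, if $\sum_jj^{2q_0}\ip X{\phi_j}^2\le1$ almost surely, rescaling coordinates replaces $m$ by $m+q_0$, and $q$ by the index of the rescaled curve. The thresholds thus concern the decay that holds in mean square beyond what holds for every curve. The results are about prediction, and do not give subgroup labels.

Several questions remain. We have not found the subpolynomial factor in Theorem \ref{thm:minimax}(ii), or the exact polynomial-time exponent for fixed $K\ge2$ and $q>1/4$. Our hardness proof is specific to binary outcomes. It would also be useful to derive (H) from an assumption such as planted clique.

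\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Throughout, $s=m+q$ and $N=n^{1/(2s+2)}$, so that $n^{-\gamma(q)}=N/n$. Since $0\le g\le1$, the variance of a sample mean gives two reductions.

First, the target of a random half of the subjects differs from $f$ by $O(1/n)$ in expected squared norm. For upper bounds we may therefore condition on the split, and treat each half as a sample in its own right.

Second, if the $\theta_i$ are i.i.d.\ from $G$, then $\E\|f_{G_n}-f_G\|_P^2\le1/n$. An estimator with maximal risk $\mathcal R$ thus estimates $f_G$ with risk at most $2\mathcal R+2/n$, whenever $G$ has at most $K$ atoms. We prove all lower bounds in this i.i.d.\ model.

\subsection{An Oracle Inequality}

For a bounded subset $\mathcal H$ of a Euclidean space, let $w(\mathcal H)=\E\sup_{h\in\mathcal H}\ip\zeta h$, where $\zeta$ is standard Gaussian. For $\mathcal H\subset\R^n$, define
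\[
\Gamma(\mathcal H)=\inf_V\{\dim V+w(P_{V^\perp}\mathcal H)\},
\]
where $V$ ranges over subspaces and $P_{V^\perp}$ is an orthogonal projection. The Sudakov--Fernique inequality gives $w(\mathbf A\mathcal H)\le\|\mathbf A\|_{\rm op}w(\mathcal H)$ for linear maps $\mathbf A$. Enlarging $V$ therefore cannot increase the width, so $\Gamma$ is subadditive over absolutely convergent Minkowski sums. It is also monotone and translation invariant.

The next lemma uses the offset method of \citet{LRS}.

\begin{lemma}\label{lem:oracle}
Let $\mathcal F$ be a separable class of functions bounded by $B$, and let $\hat f$ minimize the empirical squared error over $\mathcal F$ to accuracy $1/n$. Suppose that the restriction of $\mathcal F$ to $X_1,\dots,X_n$ is covered by $Q$ bounded sets $\mathcal H_k$ with $\Gamma(\mathcal H_k)\le\bar\Gamma$, where $Q$ is nonrandom. Then
\[
\E\|\hat f-f\|_P^2\le4\inf_{\tilde f\in\mathcal F}\|\tilde f-f\|_P^2+C_B\,\frac{1+\log Q+\E\bar\Gamma}{n}.
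\]
\end{lemma}

\begin{proof}
Put $\xi_i=\psi(Y_i)-f(X_i)$. Let $P_n$ denote the sample average, and $\bar P$ its expectation. The definition of $f$ gives $\bar P\xi h=0$ for every fixed $h$. Hence $\hat h=\hat f-f$ satisfies $\E P_n(\hat h^2-2\xi\hat h)\le\inf\|\tilde f-f\|_P^2+1/n$. For every $h$,
\[
\bar Ph^2-4P_n(h^2-2\xi h)=(P_n-\bar P)(8\xi h-\tfrac52h^2)-\tfrac32(P_n+\bar P)h^2 .
\]
Take the expected supremum over $h\in\mathcal F-f$. Replace $\bar P$ by the average over an independent copy of the sample, and swap the $i$th observations according to independent random signs $e_i$. With $h_i=h(X_i)$, the result is at most
\[
\frac2n\E\sup_h\sum_i\{e_i(8\xi_ih_i-\tfrac52h_i^2)-h_i^2\}.
\]
If $\varphi_i$ are $L$-Lipschitz and $A$ is any bounded functional, then $\E\sup_h\{\sum e_i\varphi_i(h_i)+A(h)\}\le\E\sup_h\{L\sum e_ih_i+A(h)\}$ \citep{MZ}. Apply this, and then replace the signs by Gaussians using Jensen's inequality. For a constant $L\ge1$ depending on $B$, we obtain the bound $(2L^2/n)\E\max_kZ_k(\zeta)$, where
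\[
Z_k(\zeta)=\sup_{h\in(\mathcal H_k-f)/L}\{\ip\zeta h-|h|^2\}.
\]

Condition on the curves, and define $Z_k'$ in the same way with $|h|^2/2$ in place of $|h|^2$. For any $V$,
\[
\ip\zeta h-|h|^2/2\le|P_V\zeta|^2/2+\ip\zeta{P_{V^\perp}h},
\]
so $\E_\zeta Z_k'\le\bar\Gamma$. Also $Z_k(\zeta)\le\inf_{\zeta'}\{Z_k'(\zeta')+|\zeta-\zeta'|^2/2\}$. The Gaussian infimal convolution inequality \citep{BG} states that $\E\exp\inf_{\zeta'}\{F(\zeta')+|\zeta-\zeta'|^2/2\}\le\exp\E F(\zeta)$ for Lipschitz $F$. Thus $\E_\zeta e^{Z_k}\le e^{\bar\Gamma}$, and $\E_\zeta\max_kZ_k\le\log Q+\bar\Gamma$.
\end{proof}

\subsection{Tensor Expansion and Its Complexity}

We expand in infinitely many variables, in the spirit of \citet{CDS}. The number of tuples is controlled as follows. Given $B\ge1$ and $\epsilon>0$, take $d_0$ so large that $B\sum_{d\in\mathcal D}d^{-\epsilon}\le1/2$. Then
\begin{equation}\label{eq:sum}
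\sum_\bd B^\ell D^{-\epsilon}\le2,\qquad \sum_{\bd:\,\max_kd_k=d}B^\ell r^{-\epsilon}\le B\sum_{\ell\ge1}\ell2^{1-\ell}=4B\quad(d\in\mathcal D).
\end{equation}
The second bound follows by choosing the position of a largest entry. We use \eqref{eq:sum} for finitely many pairs $(B,\epsilon)$, none of which depends on $d_0$.

Let $\mathcal K^0_\bd$ be the convex hull of the tensors $v_1\otimes\cdots\otimes v_\ell$ with $v_k\in E_{d_k}$ and $|v_k|\le1$. Then $\mathcal K^0_\bd\subset\mathcal K^{1/2}_\bd$, and both lie in the Euclidean unit ball. For $\ell=0$, both are $[-1,1]$. Put $\rho_1=\rho_{d_0}=1$, and $\rho_d(x)=\operatorname{dist}(x,L_{d/2})$ for $d>d_0$.

\begin{lemma}\label{lem:expand}
There is $A\ge1$, independent of $d_0$ and $(L_k)$, such that $|\Phi_{\bar v,\bd}(x)|\le A^\ell D^{-m}\rho_d(x)$ when $\|x\|_2\le1$. If $d_0$ is large, every $f_G$ has, on this ball, a uniformly convergent expansion
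\[
f_G=\sum_{\bar v,\bd}\ip{\Phi_{\bar v,\bd}}{M_{\bar v,\bd}},\qquad M_{\bar v,\bd}\in\mathcal K^0_\bd.
\]
For $d^*\in\mathcal D$, the terms with $d\le d^*$ sum to $\int g(\ip{u(x)}{P_{W_{d^*}}v(\theta)})\,dG(\theta)$.
\end{lemma}

\begin{proof}
The function $g$ is a ratio of entire functions whose denominator is positive on $\R$. Cauchy's estimate and $|g|\le1$ give $|g^{(\ell)}(\eta)|/\ell!\le A_0^\ell$ for $|\eta|\le2R$ and all $\ell\ge0$.

Let $x'$ be the projection of $x$ onto $L_k$. Deleting the first $k+1$ coordinates of $u(x)-u(x')$ shows that $\operatorname{dist}(u(x),W_k)\le k^{-m}\operatorname{dist}(x,L_k)$. Hence $|z_d(x)|\le2^{m+1}Rd^{-m}\rho_d(x)$ for all $d\in\mathcal D$. Since every $\rho_d\le1$, the first claim holds with $A=\max\{1,2^{m+1}RA_0\}$.

Given $v=v(\theta)$, choose $\bar v\in\mathcal V$ nearest to $\Pi_{d_0}v$. Put $v_{d_0}=d_0^m(\Pi_{d_0}v-\bar v)/R$, and $v_d=\Pi_dv/R$ for $d>d_0$. Then $|v_d|\le1$ and
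\[
\ip{u(x)}v=\ip{u(x)}{\bar v}+\sum_d\ip{z_d(x)}{v_d}.
\]
For large $d_0$ we have $A_0\sum_d|z_d(x)|\le1/2$, so Taylor's theorem gives
\[
g(\ip{u(x)}v)=\sum_\bd\ip{\Phi_{\bar v,\bd}(x)}{v_{d_1}\otimes\cdots\otimes v_{d_\ell}}.
\]
The series converges absolutely and uniformly by \eqref{eq:sum}. Integrate over $G$, using that $\mathcal K^0_\bd$ is convex and contains zero. Setting $v_d=0$ for $d>d^*$ gives the last claim.
\end{proof}

For $\kappa\in\{0,1/2\}$, let $\mathcal H^\kappa_{\bar v,\bd}$ be the set of vectors $(\ip{\Phi_{\bar v,\bd}(X_i)}M)_{i\le n}$ with $M\in\mathcal K^\kappa_\bd$. Empty tuples contribute at most $|\mathcal V|$ in total to $\Gamma$. Suppose that, for some $\Lambda\ge1$ and $N'\in[N,\infty]$,
\begin{equation}\label{eq:flag}
\E\rho_d(X)^2\le\Lambda\min(d,N')^{-2q}\qquad(d\in\mathcal D).
\end{equation}

\begin{lemma}\label{lem:block}
Assume \eqref{eq:flag}, and put $S=D^{-m}\min(d,N')^{-q}$. There is $B$, independent of $d_0$, such that for $\ell\ge1$,
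\begin{equation}\label{eq:block}
\E\Gamma(\mathcal H^\kappa_{\bar v,\bd})\le\Lambda B^\ell\min\big\{D,\ \sqrt n\,S,\ (nS^2dr^\kappa)^{1/3}\big\}.
\end{equation}
If $q<(1-\kappa)/2$ and $d_0$ is large, then $\sum_{\bar v,\bd}\E\Gamma(\mathcal H^\kappa_{\bar v,\bd})\le C\Lambda N$.
\end{lemma}

\begin{proof}
We first show that $w(\mathcal K^\kappa_\bd)^2\le B_0^\ell dr^\kappa$ for an absolute constant $B_0$. For $\kappa=0$, take a $1/2$-net of size at most $5^{3d}$ in the unit ball of each factor. The norm of a multilinear form is at most $2^\ell$ times its largest absolute value on the product of these nets. Thus $w^2\le2\cdot4^\ell\log(2\cdot5^{3d\ell})$. For $\kappa=1/2$, the width is the expected operator norm of a Gaussian matrix with sides at most $3^\ell\sqrt{Dd}$. Thus $w^2\le4\cdot3^\ell d\sqrt r$.

Write $\mathcal H^\kappa_{\bar v,\bd}=\mathbf A\mathcal K^\kappa_\bd$. By Lemma \ref{lem:expand}, the Frobenius norm satisfies $\E\|\mathbf A\|_F^2\le n\Lambda A^{2\ell}S^2$. Taking $V$ to be the range of $\mathbf A$ gives $\Gamma\le3^\ell D$. Taking $V=\{0\}$ gives $\Gamma\le\|\mathbf A\|_F$. Finally, let $V$ be spanned by the left singular vectors with singular value above $t$. Then $\Gamma\le\|\mathbf A\|_F^2/t^2+t\,w(\mathcal K^\kappa_\bd)$, and balancing the terms gives $\Gamma\le2\{\|\mathbf A\|_Fw(\mathcal K^\kappa_\bd)\}^{2/3}$. Jensen's inequality now proves \eqref{eq:block}.

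Put $y=N/d$. When $d>N$, the second term of the minimum is at most $Ny^mr^{-m}$. When $d\le N$, the first and third terms equal
\[
N\,r/y\qquad\text{and}\qquad N\,(y^{2s-1}r^{\kappa-2m})^{1/3}.
\]
Since $q<(1-\kappa)/2$ and $2m>\kappa$, there is $a>0$ with $2s-1<3a<2m-\kappa$. The geometric mean of the two terms, with weights $a/(1+a)$ and $1/(1+a)$, is at most $N(ry)^{-\epsilon}$ for some $\epsilon>0$. In both cases, sum first over tuples with a given $d$, using \eqref{eq:sum}. The remaining sums over $d\in\mathcal D$ are geometric.
\end{proof}

\subsection{Upper Bounds in Theorems \ref{thm:minimax} and \ref{thm:trm}}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:minimax}]
Consider first least squares over mixtures with at most $K$ atoms, a class that contains $f$. For the analysis, let $L_k$ be spanned by the leading $k$ eigenfunctions of $\E(X\otimes X)$. Then \eqref{eq:flag} holds with $N'=\infty$ and $\Lambda=d_0^{2q}$. For $q<1/2$, Lemmas \ref{lem:oracle}--\ref{lem:block}, with $\kappa=0$ and $Q=1$, give risk at most $CN/n$.

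Let $q\ge1/2$, and assume without loss that $\epsilon\le2m/3$. Put $N_*=(n/K_*^{2m+3})^{1/(2s+2)}\ge1$, so that $\tau_n=K_*N_*/n$. For a tuple with $d>N_*$, put $y=N_*/d<1$ and $r'=r/K_*$. The first and third terms in \eqref{eq:block} are
\[
K_*N_*\,r'/y\qquad\text{and}\qquad K_*N_*\,(y^{2s-1}r'^{-2m})^{1/3}\le K_*N_*\,(y/r')^{2m/3}.
\]
Their minimum is at most $K_*N_*(y/r')^\epsilon=K_*^{1+\epsilon}N_*y^\epsilon r^{-\epsilon}$. By \eqref{eq:sum}, these tuples contribute at most $CK_*^{1+\epsilon}N_*$ to $\E\Gamma$.

If $N_*<d_0$, only the empty tuples remain, and we take $Q=1$. Otherwise $K_*=K$. By Lemma \ref{lem:expand}, the terms with $d\le N_*$ form a mixture of at most $K$ functions $g(\ip{u(x)}v)$, with $v$ in a ball of dimension at most $3N_*$. Discretizing the weights and the vectors gives a uniform $1/n$-net of size $Q$, where $\log Q\le CKN_*\log n$. Let $\mathcal H_k$ be the sum of the $k$th net element, the cube $[-1/n,1/n]^n$, and the sets $\mathcal H^0_{\bar v,\bd}$ with $d>N_*$. The cube has width at most one. Lemma \ref{lem:oracle} gives the bound in (ii).

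One of the MLS candidates has $K\le k\le2K$, and so obeys the same bounds. Condition on the first half, and apply Lemma \ref{lem:oracle} to the $O(\log n)$ candidates, with singletons as the sets $\mathcal H_k$. Selection costs a constant factor and an additive $O(\log\log n/n)$, which is negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trm}]
Condition (C3) weakens as $q$ decreases, so we may assume $q\le\bar q$. The constants $a$ and $\epsilon$ chosen for $\bar q$ in Lemma \ref{lem:block} work for every smaller $q$, and hence so does one $d_0$. Projecting the curves preserves (C1) and (C3), and changes $f$ uniformly by at most $CD_n^{-m}\le Cn^{-1/2}$.

Let $\Sigma$ and $\hat\Sigma$ be the population and first-half second moment operators of the projected curves. Let $\Pi$ and $\hat\Pi$ project onto their leading $k$ eigenfunctions. Since $\operatorname{tr}\hat\Sigma(\Pi-\hat\Pi)\le0$,
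\[
\operatorname{tr}\Sigma(I-\hat\Pi)\le k^{-2q}+\operatorname{tr}(\Sigma-\hat\Sigma)(\Pi-\hat\Pi)\le k^{-2q}+\sqrt{2k}\,\|\hat\Sigma-\Sigma\|_F .
\]
For $k\le N$ we have $k^{2q+1/2}\le\sqrt n$. As the $L_k$ are nested, \eqref{eq:flag} holds conditionally on the first half, with $N'=N$ and
\[
\Lambda=d_0^{2q}\big(1+\sqrt{2n}\,\|\hat\Sigma-\Sigma\|_F\big).
\]
By (C1), $\E\Lambda\le C$.

By Lemma \ref{lem:expand} and \eqref{eq:sum}, the class \eqref{eq:trm} is bounded by $2|\mathcal V|$. Use \eqref{eq:sum} again with $\epsilon=m/(2m+3)$. Dropping the tuples with $D>D_n$ causes a uniform error of at most $CD_n^{\epsilon-m}$, whose square is at most $CN/n$. Lemmas \ref{lem:oracle} and \ref{lem:block}, with $\kappa=1/2$, now give risk at most $CN/n$.

The number of variables is at most
\[
|\mathcal V|\sum_{D\le D_n}3^\ell D\le|\mathcal V|D_n^2\sum_\bd3^\ell D^{-1}\le Cn^{1/m}.
\]
The objective is a convex quadratic with bounded Hessian, and the feasible set has squared diameter $O(n^{1/m})$. Projected gradient descent reaches accuracy $1/n$ in $O(n^{1+1/m})$ steps. Each projection needs one singular value decomposition per tensor.
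\end{proof}

\subsection{Statistical Lower Bounds}

We use the lemmas of Assouad, Fano and Varshamov--Gilbert \citep[Chapter 2]{Tsy}. For $|\eta|\le2R$,
\begin{equation}\label{eq:density}
p_\eta(y)\ge ce^{-2R|y|},\qquad|\partial_\eta^jp_\eta(y)|\le C_je^{(2R+1)|y|},
\end{equation}
and all exponential moments of $\nu$ are finite. By uniqueness of Laplace transforms, $g$ is not constant. Being bounded, it is not a polynomial. Being analytic, it therefore has a point $\alpha_0\in[-R/2,R/2]$ where $g^{(\ell)}(\alpha_0)\ne0$ for every $\ell\ge1$. All intercepts in this subsection equal $\alpha_0$.

\begin{lemma}\label{lem:lower}
Fix $\ell\ge1$. Let $d$ and $r$ be powers of two with $r\le d^{\ell-1}$ and $d^{2s+2}r^{2m+3}\le n$. In the i.i.d.\ model with at most $2^{\ell-1}r$ atoms, the minimax risk is at least $c_\ell\,dr/n$.
\end{lemma}

\begin{proof}
\emph{The design.} Choose powers of two $d_1\le\dots\le d_\ell=d$ with product $D=dr$. Divide the first $\sum_kd_k$ basis functions into consecutive groups $(\phi_{k,i})_{i\le d_k}$. For $I=(i_1,\dots,i_\ell)$, put $x_I=\ell^{-1/2}\sum_k\phi_{k,i_k}$. Let $X$ be uniform on these $D$ curves with probability $\pi=(\ell d)^{-2q}$, and zero otherwise. Its second moment operator has trace $\pi$ and rank at most $\ell d$, so (C1) and (C3) hold.

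\emph{A product of signs.} Let $0<a_k\le c_0d_k^{-m-1/2}$ and $a=\prod_ka_k$. Given sign vectors $\sigma_k\in\{\pm1\}^{d_k}$, consider the uniform distribution on the $2^{\ell-1}$ functions
\[
\beta=\sqrt\ell\sum_{k=1}^\ell e_ka_k\sum_{i\le d_k}\sigma_k(i)\phi_{k,i},\qquad e\in\{\pm1\}^\ell,\quad\prod_ke_k=1 .
\]
Group $k$ uses indices at most $\ell d_k$, so $(\alpha_0,\beta)\in\Theta$ for small $c_0$. The mixture density of $Y$ at $x_I$ is exactly $\bar p+\Delta\prod_k\sigma_k(i_k)$. Here, with sums over all $e\in\{\pm1\}^\ell$, we have $\bar p=2^{-\ell}\sum_ep_{\alpha_0+\sum e_ka_k}$ and
\[
\Delta=2^{-\ell}\sum_e\Big(\prod_ke_k\Big)p_{\alpha_0+\sum e_ka_k}=2^{-\ell}\int_{\prod_k[-a_k,a_k]}\partial_\eta^\ell p_{\alpha_0+\sum t_k}\,dt .
\]
For small $c_0$, the number $\Psi=\int\psi\Delta\,d\nu$ satisfies $|\Psi|\ge ca$.

\emph{A hypercube.} The $r$ Walsh characters $\chi_1,\dots,\chi_r$ of $(i_1,\dots,i_{\ell-1})$ are orthonormal, and each is a product of sign vectors. For $\sigma\in\{\pm1\}^{d\times r}$, let $G_\sigma$ be the average of $r$ distributions as above, where the $j$th uses $\chi_j$ and the $j$th column of $\sigma$. It has at most $2^{\ell-1}r$ atoms. Its density at $x_I$ is $\bar p+\Delta T_\sigma(I)$, where
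\[
T_\sigma(I)=\frac1r\sum_{j=1}^r\sigma(i_\ell,j)\,\chi_j(i_1,\dots,i_{\ell-1}).
\]
The law at $X=0$ does not depend on $\sigma$. Suppose that $\sigma$ and $\sigma'$ differ in $H$ entries. By orthogonality, \eqref{eq:density} and the bound ${\rm KL}\le\chi^2$,
\begin{equation}\label{eq:cube}
\|f_{G_\sigma}-f_{G_{\sigma'}}\|_P^2=\frac{4\pi\Psi^2}{dr^2}H,\qquad{\rm KL}\le Cn\,\frac{\pi a^2}{dr^2}H,
\end{equation}
where KL is the divergence between the laws of the samples. The largest allowed value of $\pi a^2/(dr^2)$ is $cd^{-2s-2}r^{-2m-3}\ge c/n$. Choose the $a_k$ so that it equals $c_1/n$, with $c_1$ small. Assouad's lemma gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:minimax}]
Taking $\ell=r=1$ and $N/2<d\le N$ gives $cN/n$ for all $K$ and $q$. This proves (i), and it proves (ii) when $K$ is bounded.

For (ii), take $\epsilon<1$, and fix $\ell$ with $(\ell-1)\epsilon/(2s+2)>1$. We may assume $K\ge2^{\ell-1}$. Let $r$ be the largest power of two not exceeding $\min\{2^{1-\ell}K,n^{(1-\epsilon)/(2m+3)}\}$. Let $d$ be the largest power of two with $d^{2s+2}r^{2m+3}\le n$. Then $d\ge n^{\epsilon/(2s+2)}/2$, so $r\le d^{\ell-1}$ for large $n$. Also $r\ge2^{-\ell}K_*^{1-\epsilon}$. Lemma \ref{lem:lower} applies, and
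\[
dr/n\ge\tfrac12n^{-\gamma(q)}r^{(2q-1)/(2s+2)}\ge cK_*^{-\epsilon}\tau_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Only the lower bound needs proof. Use the construction of Lemma \ref{lem:lower} with all $d_k=d$, so that $D=d^\ell$, on the basis functions $\phi_{d+1},\dots,\phi_{(\ell+1)d}$. Replace the zero curve by
\[
X^0=c_2\sum_jj^{-q-1/2}e_j\phi_j,
\]
where the $e_j$ are independent random signs and $c_2$ is small. Put $\sigma_h^2=\E\ip{X^0}h^2$. Then $|\ip{x_I}h|\le B\sigma_h$ with $B=c_2^{-1}\{(\ell+1)d\}^{q+1/2}$. Take $\pi=B^{-k}\le1/2$. This gives $\sigma_h^2/2\le\E\ip Xh^2\le2\sigma_h^2$, and Khintchine's inequality gives $\E|\ip Xh|^k\le C\sigma_h^k$. All the design conditions hold, with constants independent of $\ell$.

Let $d$ be the largest power of two with $d^{k(q+1/2)-1}D^{2m+3}\le n$. We can again arrange $\pi a^2/(dr^2)=c_1/n$. Take $e^{D/8}$ arrays $\sigma$ at mutual Hamming distance at least $D/4$. The $\ell d$ coefficients of $\beta$ have $O(d^{\ell-1})$ mixed moments of order below $\ell$, and $d^{\ell-1}\log n=o(D)$. By the pigeonhole principle, for at least $e^{D/16}$ of the $G_\sigma$ these moments all agree within $n^{-2}$.

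For two of these, the values of $\int\ip x\beta^j\,dG_\sigma$ differ by at most $C/n$ when $j<\ell$ and $\|x\|_2\le1$. Every atom satisfies
\[
\E\ip{X^0}\beta^{2\ell}\le C(d^{-2q-1}\|\beta\|_2^2)^\ell\le CD^{-2s-1}.
\]
Expand $p_\eta$ about $\alpha_0$ to order $\ell-1$, and use \eqref{eq:density}. The observations from $X^0$ contribute at most $Cn(n^{-2}+D^{-2s-1})$ to the divergence. Since $q>1/2$, this is $o(D)$ when $\ell$ is large. By \eqref{eq:cube}, the other observations contribute at most $Cc_1D$, and the squared separation is at least $cc_1D/n$. For small $c_1$, Fano's lemma gives risk at least $cD/n$. As $\ell$ grows, the exponent of $D/n$ approaches $-\gamma(1/2)$.
\end{proof}

\subsection{Computational Lower Bounds}

\begin{proof}[Proof of Proposition \ref{prop:lowdeg}]
We use the standard Hermite calculation; compare \citet{MW}. Given $v$, the likelihood ratio of one observation is $\sum_ka_kh_k(\ip Uv)$, where $a_k=(1-\omega^2)^{k/2}\E h_k(Z)$. Cram\'er's inequality $|h_k(z)|\le2e^{z^2/4}$ gives $|a_k|\le C$. Under $H_0$, the mean of $h_k(\ip Uv)h_j(\ip U{v'})$ is $1\{j=k\}\ip v{v'}^k$.

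Let $L=d^{\epsilon/(2\ell)}$, and define $c_j\ge0$ by $\sum_jc_jx^j=(\sum_ka_k^2x^k)^{n_0}$. The projection of the full likelihood ratio onto degrees at most $L$ has squared norm $\sum_{j\le L}c_j\E\ip v{v'}^j$, with $v,v'$ independent and uniform. For $j\le L$ we have $\E\ip v{v'}^j\le(L/d)^{j/2}$. By \eqref{eq:moments}, the squared norm is at most
\[
\exp\big[Cn_0\{d^{-\ell/2}(L/d)^{\ell/2}+(L/d)^\ell\}\big]\le\exp(Cd^{-\epsilon/2})\to1 .
\]
The projection has constant term one, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

The proof of Theorem \ref{thm:hard} turns a predictor into a test, as in \citet{DLS}. Gaussian quadrature is used as in \citet{DKS}, and \citet{DH} earlier linked non-Gaussian components to binary regression. The new step is to make $K$ logistic curves almost cancel on the design, leaving a small signal that looks like independent signs.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
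Fix $K$. Put $\ell=2K-1$, $a=Rd^{-m-1/2}/(2K)$ and $\delta=d^{-\ell/4}$, and let $d\to\infty$.

\emph{Step 1: a mixture that imitates a Hermite polynomial.} Near zero,
\[
g_0(z):=g(z)-\tfrac12=\tfrac12\tanh(z/2)=\sum_{j\ge1}t_jz^{2j-1},
\]
and every $t_j$ is nonzero. The matrix $(t_jk^{2j-1})_{j,k\le K}$ is therefore invertible. So there are constants $b_{jk}$, forming an invertible matrix, with
\[
F_j(z):=a^{1-2j}\sum_{k=1}^Kb_{jk}\,g_0(akz)=z^{2j-1}+O(a^2),\qquad j\le K,
\]
in $C^1$ on compact sets. The monic Hermite polynomial $\mathrm{He}_\ell$ is odd. Its zeros $z_1,\dots,z_\ell$ are simple, and $K-1$ of them are positive. Choose $F=F_K+\sum_{j<K}c_jF_j$ to vanish at the positive zeros. This linear system converges to an invertible Vandermonde system, so $F\to\mathrm{He}_\ell$ in $C^1$ on compact sets. Being odd, $F$ vanishes at every $z_j$. Moreover,
\[
F(z)=\sum_{k=1}^K\mu_k\,g_0(akz),\qquad\|\mu\|_1\asymp a^{-\ell}.
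\]

\emph{Step 2: the hidden distribution.} For large $d$ there are points $z_j'=z_j+O(\delta)$ with $F(z_j')=\delta$. Give them the unique weights that reproduce the standard Gaussian moments of orders $0,\dots,\ell-1$. These weights depend smoothly on the nodes. At the nodes $z_j$ they are the Gaussian quadrature weights, which are positive and exact up to degree $2\ell-1$. The perturbed nodes and weights therefore define a variable $Z$ that satisfies \eqref{eq:moments}, with $F(Z)=\delta$ almost surely.

\emph{Step 3: the test.} Suppose that a polynomial-time estimator has maximal risk $O(n^{-\gamma(q_K)-\epsilon_0})$. For a small $\epsilon>0$, set
\[
\pi=d^{-2q},\qquad\Delta=\delta/\|\mu\|_1\asymp d^{-\ell(m+3/4)},\qquad n=\lceil d^{\ell(2m+5/2)+2q-2\epsilon}\rceil .
\]
Then
\begin{equation}\label{eq:scales}
n\pi\Delta^2/n_0\asymp d^{-\epsilon},\qquad\pi\Delta^2\asymp d^{\ell-2\epsilon}/n .
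\end{equation}
Since $2m+2q_K+2=2m+5/2+2q/\ell$, we can fix $\epsilon$ so small that $n^{-\gamma(q_K)-\epsilon_0}+1/n=o(\pi\Delta^2)$. Fix $C_1$ so large that $n\omega\sqrt d\to0$.

Given $U_1,\dots,U_{n_0}$, draw independent random signs $e_i$, and put
\[
x_i=\frac{e_i}{2\sqrt d}\sum_{j\le d}U_{ij}\phi_j .
\]
Under either hypothesis, all $\|x_i\|_2\le1$ with probability tending to one. If this fails, accept $H_0$. Let $P$ put mass $\pi/n_0$ at each $x_i$ and the rest at zero. It satisfies (C1) and (C3). Draw $n$ curves from $P$. Attach independent Bernoulli outcomes, with mean $1/2+e_i\Delta$ at $x_i$ and mean $1/2$ at zero. Run the estimator, and compute
\[
S=\frac1{n_0}\sum_ie_i\operatorname{sign}\{\hat f(x_i)-1/2\}.
\]
Reject $H_0$ when $S>1/2$. This takes time polynomial in $d$.

\emph{Step 4: the alternative.} Let $G$ put mass $|\mu_k|/\|\mu\|_1$ at
\[
\alpha=0,\qquad\beta=2ak\sqrt d\,\operatorname{sign}(\mu_k)\sum_{j\le d}v_j\phi_j,\qquad k=1,\dots,K .
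\]
These atoms lie in $\Theta$, and $f_G(x_i)=1/2+e_iF(\ip{U_i}v)/\|\mu\|_1$. With probability tending to one, all $|N_i|\le\sqrt d$. As $F/\|\mu\|_1$ has Lipschitz constant at most $aK$, on this event
\[
\max_i|f_G(x_i)-1/2-e_i\Delta|\le C\omega\sqrt d=o(1/n)=o(\Delta).
\]
Given $v$, the $U_i$ and the $e_i$, the simulated sample is then within $o(1)$ in total variation of a sample from the model $(P,G)$. Hence $\|\hat f-f_G\|_P^2/(\pi\Delta^2)\to0$ in probability. Each $i$ with $\operatorname{sign}\{\hat f(x_i)-1/2\}\ne e_i$ contributes at least $\pi\Delta^2/(4n_0)$ to the squared error. Thus $S\to1$ in probability.

\emph{Step 5: the null.} Under $H_0$, the $x_i$ are independent of the $e_i$. Condition on the $x_i$, the simulated sample and the estimator's own randomness. The $e_i$ remain independent; let $\bar e_i$ be their conditional means. If $x_i$ was drawn $n_i$ times, the two possible laws of its outcomes are within $C\Delta\sqrt{n_i}$ in total variation, by Pinsker's inequality. Therefore $\E|\bar e_i|\le C(n\pi\Delta^2/n_0)^{1/2}\to0$, by \eqref{eq:scales}. The conditional mean of $S$ tends to zero in probability, and its conditional variance is at most $1/n_0$. Thus $S\to0$ in probability.

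The test contradicts (H), which proves (i). In (ii), Theorem \ref{thm:trm} attains every exponent below $\gamma(\min\{q,1/4\})$. Theorem \ref{thm:minimax} excludes exponents above $\gamma(q)$. Since $K_n$ eventually exceeds any fixed $K$, and $q_K\to1/4$, part (i) excludes exponents above $\gamma(1/4)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:future}}\label{sec:future}

For $y\in\{0,1\}^J$, put $g_y(\eta_1,\dots,\eta_J)=\prod_jp_{\eta_j}(y_j)\nu(\{y_j\})$. Let $f_y(x_1,\dots,x_J)$ be its average over $G_n$, with $\eta_j=\alpha+\ip{x_j}\beta$. Estimate each $f_y$ by least squares, using the indicator of the outcome vector $y$ as the response. Pool the $J$ curves for the principal components, and replace \eqref{eq:feature} by
\[
\frac1{\ell!}\sum_{j_1,\dots,j_\ell\le J}\partial_{j_1}\cdots\partial_{j_\ell}g_y\big(\ip{u(x_1)}{\bar v},\dots,\ip{u(x_J)}{\bar v}\big)\;z_{d_1}(x_{j_1})\otimes\cdots\otimes z_{d_\ell}(x_{j_\ell}).
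\]
The partial derivatives of order $\ell$ are bounded by $A_0^\ell\ell!$. By the multivariate Taylor formula, Lemma \ref{lem:expand} holds with the same tensors $M_{\bar v,\bd}$, with $JA$ in place of $A$, and with $\max_j\rho_d(x_j)$ in place of $\rho_d(x)$. This multiplies $\Lambda$ by at most $J$. The upper bound proofs otherwise use only boundedness, Lipschitz continuity and independence across subjects. They therefore apply to each $f_y$.

All the $f_y$ are bounded below by a constant $c>0$, so we clip their estimates to $[c,1]$. If $y'$ is the vector of past outcomes, then
\[
\mu^*=f_{(y',1)}/\{f_{(y',0)}+f_{(y',1)}\}.
\]
This ratio is Lipschitz on $[c,1]^2$, so the plug-in predictor has the stated regret.

For the lower bounds, set the first $J-1$ curves to zero, and use our constructions on day $J$. The average marginal law satisfies (C1) and (C3). The intercept is common and known, so the earlier outcomes can be simulated without knowing $G$, and $\mu^*=f(X_J)$. Averaging any predictor over the new subject's earlier outcomes gives an estimator of $f$ with no larger risk. The statistical and computational lower bounds follow. \qed

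\end{document}
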